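\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsh}{\boldsymbol{h}}
\newcommand{\bsl}{\boldsymbol{\ell}}
\newcommand{\bsr}{\boldsymbol{r}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsdelta}{\boldsymbol{\delta}}
\newcommand{\bsgamma}{\boldsymbol{\gamma}}
\newcommand{\bsomega}{\boldsymbol{\omega}}
\newcommand{\bszeta}{\boldsymbol{\zeta}}
\newcommand{\setu}{\mathfrak{u}}
\newcommand{\setv}{\mathfrak{v}}
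\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\title{Column reduced digital nets for kinks and jumps:\\
sharp rates and the necessity of large $t$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Column reduction of digital nets was introduced to accelerate matrix products in quasi-Monte Carlo (QMC) rules, at the price of a larger quality parameter $t$. We show that it can improve the order of convergence for integrands with a kink or a jump, and that the large $t$-value is then unavoidable. Let the dimension $s\ge2$ be fixed. Suppose that the integrand on $[0,1]^s$ is smooth except across a smooth hypersurface that is transversal to the first coordinate direction and avoids the two faces orthogonal to it. For every $\varepsilon>0$, a randomized column reduced net with $N=2^m$ points, used as an ordinary equal-weight rule, has root mean square error $\cO(N^{-1+\varepsilon})$ for a jump and $\cO(N^{-2+\varepsilon})$ for a kink. Already for a family of such integrands with plane singularities, $(t,m,s)$-nets with bounded $t$ have worst-case errors at least of order $N^{-1/2-1/(2s)}$ and $N^{-1/2-3/(2s)}$, and the faster rates require $t\ge(1-4\varepsilon)m-\cO(1)$. The upper bounds come from a theorem on function classes defined by the smoothness of successive partial integrals. On these classes, column reduced nets are optimal among all randomized algorithms, up to logarithmic factors. We also obtain the error $\cO(N^{-2/3+\varepsilon})$ for Black--Scholes Asian call and digital options with a fixed number of dates, without preintegration, and a dimension-independent bound under a summability condition on weights.
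\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem setting}

A recurring task in finance, statistics, and uncertainty quantification is to approximate an integral by a quasi-Monte Carlo (QMC) rule,
\begin{equation}\label{eq:QMC}
 I(F)=\int_{[0,1]^s}F(\bsx)\rd\bsx\ \approx\ Q_N(F)=\frac1N\sum_{k=0}^{N-1}F(\bsx_k).
\end{equation}
Often $F(\bsx)=f(\bsx^\top A)$ or $F(\bsx)=f(\Phi^{-1}(\bsx)^\top A)$, where $A$ is a real $s\times\tau$ matrix and $\Phi$ is the standard normal distribution function. Throughout, $s\ge2$, and we write $\bsx=(x_1,\bsy)$. For a randomized rule, $\err(Q_N,F)$ denotes the root mean square error.

The cost of the products with $A$ has led to point sets with special structure. The paper \cite{DKLS15} uses circulant matrices, and \cite{DEHKL24}, building on \cite{DKLP15}, uses repeated coordinates. In \cite{AK24}, Anupindi and Kritzer produce such repetitions in a digital net by setting the last $w_j$ columns of the $j$-th generating matrix to zero, where $0=w_1\le\dots\le w_s$. For nets derived from a $(t,s)$-sequence, they show that the resulting \emph{column reduced} net has quality parameter at most $t+w_s$; see also \cite{AK25}. In this line of work, reduction saves time and costs accuracy. The loss is estimated by a Koksma--Hlawka inequality, which requires mixed derivatives of $F$.

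Many integrands in these applications have no such derivatives. Probabilities and digital options have a \emph{jump}, and call options have a \emph{kink}. With $\phi_+^0$ denoting the indicator function of $\{\phi>0\}$, these are the cases $\nu=0$ and $\nu=1$ of
\begin{equation}\label{eq:sing}
 F=g\,\phi_+^\nu,\qquad \nu\in\NN_0,\quad g,\phi\text{ smooth}.
\end{equation}
For jumps, the known exponents for scrambled nets tend to the Monte Carlo exponent $1/2$ as $s$ grows. He and Wang \cite{HW15} obtain $1/2+1/(4s-2)-\varepsilon$, and $1/2+1/(2s)$ for indicator functions; see \cite{He18,Liu24} for unbounded integrands. No point set improves on $1/2+1/(2s)$ for all half-spaces simultaneously \cite{Al90}. In applications, however, one often knows a variable in which $\phi$ is monotone. \emph{Preintegration} \cite{GKLS18} uses this knowledge: it locates the singularity by root finding, integrates this variable out, and applies QMC to the smooth function that remains.

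We ask how well a plain rule \eqref{eq:QMC}, with nodes fixed in advance and equal weights, can do in this situation. The answer is given by column reduced nets.

\begin{itemize}
\item We compute the variance of randomized column reduced nets exactly (Theorem~\ref{thm:var}). Split the variables into $J$ blocks, and suppose that $F$ has mixed smoothness $r_i$ in block $i$ \emph{after the earlier blocks have been integrated out}. Suitable reduction indices then give the error $N^{-\beta}$, up to logarithms, where
\begin{equation}\label{eq:beta}
 1-\frac1{2\beta}=\prod_{i=1}^J\frac{2r_i}{2r_i+1}.
\end{equation}
No randomized algorithm, adaptive or not, has a better exponent on this class (Theorem~\ref{thm:opt}).

\item For the indicator function of the region below the graph of a function $[0,1]^{s-1}\to[0,1]$ of mixed smoothness $r$, the exponent is $(2r+1)/(2r+2)$ in every dimension. On this subclass it is optimal among nonadaptive algorithms (Theorem~\ref{thm:graph}). For \eqref{eq:sing} we obtain $\nu+1-\varepsilon$ under the transversality condition \eqref{eq:trans}. Section~\ref{sec:app} also treats monotone surfaces that cross the faces of the cube, Gaussian integrals, and weighted spaces.

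\item A point set that integrates plane kinks or jumps accurately must be clustered, even if their normals are confined to an arbitrarily small open set (Theorem~\ref{thm:cluster}). Consequently, every net with a worst-case exponent above $1/2+(2\nu+1)/(2s)$ on such a family has a $t$-value that grows linearly in $m$ (Corollary~\ref{cor:t}).
\end{itemize}
Except in Theorem~\ref{thm:weighted}, constants and powers of logarithms depend on $s$.

Several ingredients have precedents. Placing many nodes on few lines is the idea of iterated quadrature and of line sampling \cite{KPS04}. Variance formulas for Monte Carlo rules with repeated coordinates appear in \cite{Ka20} and \cite[Section~4]{DEHKL24}. That integration smooths kinks and jumps is the theme of \cite{GKS10,GKLS18}. The exponent $(2r+1)/(2r+2)$ is known in statistics, where it is attained by nonlinear estimators of the area under a H\"older curve \cite{KT93,RS17}. Our lower bounds use Bakhvalov's method \cite{Ba59} and the Fourier method of Beck and Montgomery \cite{BC87,Mo94}. To the best of our knowledge, the optimal exponent \eqref{eq:beta}, its attainment by digital nets, and the necessity of large $t$-values are new.

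\subsection{Digital nets and Walsh functions}

We refer to \cite{DP10} for the following notions. A \emph{$(t,m,s)$-net in base $b$} is a set of $b^m$ points in $[0,1)^s$, counted with multiplicity, such that every $b$-adic elementary interval of volume $b^{t-m}$ contains $b^t$ of them.

Our constructions are in base $2$, with $N=2^m$. Let $C_1,\dots,C_s\in\FF_2^{\NN\times m}$, and let $\vec k$ be the vector of binary digits of $k$, least significant first. The \emph{randomly shifted digital net} with these generating matrices consists of the points $\bsx_0,\dots,\bsx_{N-1}$ whose $j$-th coordinates have the digit sequences $C_j\vec k+\vec e_j$. The digits of the shifts $\vec e_j$ are independent and uniform. The net is \emph{column reduced}, with reduction indices $w_j$, if the last $w_j$ columns of $C_j$ vanish.

For $\bsh\in\NN_0^s$, the Walsh function with frequency $\bsh$ is $\bsx\mapsto(-1)^{\sum_j\vec h_j\cdot\vec x_j}$, where $\vec x_j$ is the digit sequence of $x_j$. These functions form an orthonormal basis of $L_2([0,1]^s)$, and $\widehat F(\bsh)$ denotes the coefficients of $F$. The \emph{dual net} is
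\[
 \cP^\perp=\Big\{\bsh\in\NN_0^s:\ \sum_{j=1}^sC_j^\top\vec h_j=0\Big\}.
\]
As a function of the shift, $Q_N(F)$ has the Walsh coefficients $\widehat F(\bsh)$ for $\bsh\in\cP^\perp$ and $0$ otherwise. For every $F\in L_2$, the rule is therefore unbiased, and
\begin{equation}\label{eq:dual}
 \Var Q_N(F)=\sum_{\bsh\in\cP^\perp\setminus\{\bszero\}}\widehat F(\bsh)^2 .
\end{equation}
The letters $c$ and $C$ without other explanation denote positive constants that may change from line to line.

\section{The variance of column reduced digital nets}\label{sec:var}

Partition $\{1,\dots,s\}$ into consecutive nonempty blocks $\setu_1,\dots,\setu_J$. Let $m_1,\dots,m_J\in\NN_0$ have sum $m$, and put
\[
 n_i=2^{m_i},\qquad N_i=n_in_{i+1}\cdots n_J,\qquad N_{J+1}=1 .
\]
We write $F_i$ for the function obtained from $F$ by integrating out the variables in $\setu_1\cup\dots\cup\setu_{i-1}$. In particular, $F_1=F$.

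\begin{definition}\label{def:net}
A \emph{random column reduced net} is a randomly shifted digital net with generating matrices
\[
 C_j=\big(\,R_j\mid H_j\mid 0\,\big),\qquad j\in\setu_i,
\]
whose three parts have $m_{i+1}+\dots+m_J$, $m_i$, and $w_j=m_1+\dots+m_{i-1}$ columns, respectively. The $H_j$ are arbitrary, possibly random. The entries of the $R_j$ are independent and uniform. The families $(R_j)$ and $(H_j)$ and the shift are independent.
\end{definition}

The matrices $(H_j)_{j\in\setu_i}$ generate a net with $n_i$ points in dimension $|\setu_i|$. Let $Q^{(i)}$ be the corresponding randomly shifted rule.

\begin{theorem}\label{thm:var}
For every $F\in L_2([0,1]^s)$, the rule based on a random column reduced net is unbiased, and
\begin{equation}\label{eq:var}
 \Var Q_N(F)=\sum_{i=1}^J\frac1{N_{i+1}}\int\Var Q^{(i)}\big(F_i(\cdot,\bsz)\big)\rd\bsz ,
\end{equation}
where $\bsz$ runs over the variables in $\setu_{i+1}\cup\dots\cup\setu_J$. For $i=J$ there is no integration.
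\end{theorem}

\begin{proof}
Let $\bsh\ne\bszero$, and let $\setu_i$ be the first block on which $\bsh$ does not vanish. We inspect the $m$ components of $\sum_jC_j^\top\vec h_j$.

The last $m_1+\dots+m_{i-1}$ components are zero, by column reduction. The preceding $m_i$ components are $\sum_{j\in\setu_i}H_j^\top\vec h_j$; let $p_i(\bsh_{\setu_i})$ be the probability that they vanish. The remaining components are the sum of $\sum_{j\in\setu_i}R_j^\top\vec h_j$ and a contribution from later blocks. The former vector is uniformly distributed, and it is independent of the latter and of all $H_j$. Hence
\[
 \PP(\bsh\in\cP^\perp)=p_i(\bsh_{\setu_i})/N_{i+1}.
\]
Take expectations in \eqref{eq:dual} and group the frequencies according to $i$. The coefficients $\widehat F(\bsh)$ in group $i$ are the Walsh coefficients of $F_i$ with $\bsh_{\setu_i}\neq\bszero$. Parseval's identity in $\bsz$, together with \eqref{eq:dual} for $Q^{(i)}$, gives \eqref{eq:var}.
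\end{proof}

Thus the $i$-th rule only sees the smoothed function $F_i$, although no variable is ever integrated out explicitly.

We choose the $H_j$ as follows. Let $\cA_i\subset\NN_0^{\setu_i}$ contain $\bszero$ and at most $n_i/2$ other frequencies. We say that the net \emph{avoids} $\cA_i$ if $(H_j)_{j\in\setu_i}$ has the law of matrices with independent uniform entries, conditioned on
\begin{equation}\label{eq:avoid}
 \sum_{j\in\setu_i}H_j^\top\vec h_j\ne0\qquad\text{for all }\bsh\in\cA_i\setminus\{\bszero\}.
\end{equation}
By the union bound, \eqref{eq:avoid} has probability at least $1/2$, so rejection sampling needs at most two trials on average. A similar conditioning is used for lattice rules in \cite{KKNU19}; for unconditioned random nets, see \cite{Pan24}. Let $S_i$ be the orthogonal projection onto the Walsh frequencies with $\bsh_{\setu_i}\in\cA_i$.

\begin{corollary}\label{cor:avoid}
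If a random column reduced net avoids $\cA_1,\dots,\cA_J$, then
\[
 \err(Q_N,F)^2\le\sum_{i=1}^J\frac2{N_i}\,\|F_i-S_iF_i\|_2^2 .
\]
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:var}, we now have $p_i=0$ on $\cA_i\setminus\{\bszero\}$ and $p_i\le2/n_i$ outside $\cA_i$.
\end{proof}

\begin{remark}
Let $J=2$ and $\setu_1=\{1\}$. The points then lie on $n_2$ lines parallel to the first axis. The matrix $H_1$ spreads the points along each line, and $R_1$ makes the errors on different lines uncorrelated. This differs from reducing a Sobol' net as in \cite{AK24}: there $C_1$ is the identity, so points on a common line differ only in the trailing digits of $x_1$.
\end{remark}

\begin{remark}
The multiplication algorithm of \cite{AK24} applies unchanged, also after the map $\Phi^{-1}$, because the $j$-th coordinate has period $2^{m-w_j}$ in $k$. Once the coordinates are generated, all products $\bsx_k^\top A$ cost $\cO(\tau\sum_j2^{m-w_j})$ operations. In the situation of the previous remark, this is $\cO(\tau(N+sn_2))$.
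\end{remark}

\section{Optimal rates of convergence}\label{sec:opt}

\subsection{The function classes}

Let $r>0$ and $\alpha=\lfloor r\rfloor+1$. For a set $\setv$ of variables and steps $\bsdelta\in(0,1/\alpha)^\setv$, let $\Delta^\alpha_{\bsdelta,\setv}$ be the product of the $\alpha$-th forward differences with step $\delta_j$ in the variables $j\in\setv$. For a function $G$ on a unit cube and a set $\setu$ of its variables, put
\[
 \|G\|_{r,\setu}=\max_{\setv\subseteq\setu}\ \sup_{\bsdelta}\ \|\Delta^\alpha_{\bsdelta,\setv}G\|_2\prod_{j\in\setv}\delta_j^{-r}.
\]
The $L_2$ norm is taken in all variables, over the set where the difference is defined, and $\setv=\emptyset$ contributes $\|G\|_2$. This is the Nikol'skii norm of mixed smoothness $r$ in the variables $\setu$. For integer $r$ it is dominated by the norm of the Sobolev space of mixed smoothness $r$. For $\bsr=(r_1,\dots,r_J)\in(0,\infty)^J$ we define
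\[
 \|F\|_{\bsr}=\max_{1\le i\le J}\|F_i\|_{r_i,\setu_i}.
\]

We first choose the frequencies to be avoided. Let $d=|\setu|$ and $L\in\NN_0$. Let $\cA(\alpha,L)$ consist of all $\bsh\in\NN_0^\setu$ with $h_j<2^{(\alpha+1)L}$ for all $j$ that have the following property: for some $\bsl\in\NN_0^\setu$ with $|\bsl|=\sum_j\ell_j\le L$, each $h_j$ has fewer than $\alpha$ nonzero digits beyond its first $\ell_j$ digits. Counting gives
\begin{equation}\label{eq:count}
 2^L\le|\cA(\alpha,L)|\le C\,2^L(L+1)^{d\alpha-1}.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $n$ be a power of $2$, and let $L$ be maximal such that $\cA(\alpha,L)$ has at most $n/2$ nonzero elements. Let $S$ be the projection onto the frequencies with $\bsh_\setu\in\cA(\alpha,L)$. Then
\[
 \|G-SG\|_2\le C\,n^{-r}(\log 2n)^q\,\|G\|_{r,\setu},
\]
where $C$ and $q$ depend only on $r$ and $d$.
\end{lemma}

\begin{proof}
Let $\Pi_\ell$ be the orthogonal projection of $L_2[0,1]$ onto the piecewise polynomials of degree less than $\alpha$ on the dyadic intervals of length $2^{-\ell}$. Put $D_0=\Pi_0$ and $D_\ell=\Pi_\ell-\Pi_{\ell-1}$. Whitney's theorem, in the form with the averaged modulus of smoothness \cite[Chapter~6, \S\S4--5]{DL93}, states that
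\[
 \|f-\Pi_0f\|_2^2\le C_\alpha\int_0^{1/\alpha}\|\Delta_\delta^\alpha f\|_2^2\rd\delta .
\]
Scaling and summing over dyadic intervals gives, for $\ell\ge1$,
\[
 \|D_\ell f\|_2^2\le\|f-\Pi_{\ell-1}f\|_2^2\le C\,2^\ell\int_0^{2^{1-\ell}/\alpha}\|\Delta_\delta^\alpha f\|_2^2\rd\delta .
\]
Let $D_{\bsl}$ be the tensor product of the $D_{\ell_j}$, $j\in\setu$. Applying the last inequality successively in the variables with $\ell_j\ge1$ gives $\|D_{\bsl}G\|_2\le C2^{-r|\bsl|}\|G\|_{r,\setu}$. The $D_{\bsl}$ are mutually orthogonal projections whose sum is the identity. So $G_L=\sum_{|\bsl|\le L}D_{\bsl}G$ satisfies
\[
 \|G-G_L\|_2\le C(L+1)^{(d-1)/2}2^{-rL}\|G\|_{r,\setu}.
\]

In the variables $\setu$, the function $G_L$ is a polynomial of bounded degree on each dyadic cube of side $2^{-L}$. Let $\widetilde G$ be obtained by averaging it over the dyadic cubes of side $2^{-(\alpha+1)L}$. Poincar\'e's inequality and the equivalence of norms on polynomials give $\|G_L-\widetilde G\|_2\le C2^{-\alpha L}\|G\|_2$.

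On a dyadic interval of length $2^{-\ell}$, a polynomial of degree less than $\alpha$ is a polynomial of degree less than $\alpha$ in the digits beyond the $\ell$-th. The averaging deletes the frequencies with some $h_j\ge2^{(\alpha+1)L}$. Hence $S\widetilde G=\widetilde G$, and $\|G-SG\|_2\le\|G-\widetilde G\|_2$. Finally, \eqref{eq:count} and the maximality of $L$ give $2^L\le n$ and $2^{-L}\le Cn^{-1}(\log2n)^{d\alpha-1}$.
\end{proof}

Next we choose the reduction indices. Put
\[
 \theta_i=\prod_{l=i}^J\frac{2r_l}{2r_l+1},\qquad\theta_{J+1}=1,\qquad\beta=\frac1{2(1-\theta_1)},
\]
in accordance with \eqref{eq:beta}. Define the $m_i$ by
\begin{equation}\label{eq:choice}
 \log_2N_i=\lfloor2\beta(1-\theta_i)m\rfloor,\qquad 1\le i\le J+1 .
\end{equation}
Since $\theta_{i+1}-\theta_i=\theta_i/(2r_i)$, we have $|m_i-\beta\theta_im/r_i|\le1$. Therefore
\begin{equation}\label{eq:balance}
 N_i\,n_i^{2r_i}\asymp2^{2\beta m},\qquad1\le i\le J .
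\end{equation}
The \emph{net of type $\bsr$} is the random column reduced net with the parameters \eqref{eq:choice} that avoids, in block $i$, the set of Lemma~\ref{lem:approx} for $(r,\setu,n)=(r_i,\setu_i,n_i)$.

\subsection{Upper and lower bounds}

A \emph{randomized algorithm} evaluates $F$ at nodes that may depend on a random seed and on the values already seen, and returns a measurable function of the seed and the values. It is \emph{nonadaptive} if the nodes depend on the seed only.

\begin{theorem}\label{thm:opt}
Let $\bsr\in(0,\infty)^J$, and let $\beta$ be given by \eqref{eq:beta}. There are $c,C,q>0$, depending only on $\bsr$ and the blocks, with the following properties.
\begin{enumerate}
\item[(a)] For $N=2^m\ge2$, the net of type $\bsr$ satisfies $\err(Q_N,F)\le CN^{-\beta}(\log N)^q\|F\|_{\bsr}$.
\item[(b)] Every randomized algorithm using at most $N$ function values has root mean square error at least $cN^{-\beta}$ for some smooth $F$ with $\|F\|_{\bsr}\le1$.
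\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:avoid} and Lemma~\ref{lem:approx} give
\begin{equation}\label{eq:general}
 \err(Q_N,F)^2\le C(\log N)^{2q}\sum_{i=1}^JN_i^{-1}n_i^{-2r_i}\|F_i\|_{r_i,\setu_i}^2 .
\end{equation}
Part (a) now follows from \eqref{eq:balance}.

For (b), choose $m$ with $8N\le2^m<16N$, and take the $n_i$ from \eqref{eq:choice}. Pick one variable $v_i$ from each block. Fix a nonnegative $\varphi\in C_c^\infty(0,1)$ with integral $1$, and let $\varphi_{n,l}(v)=\varphi(nv-l)$. Put $M=n_1\cdots n_{J-1}$.

The grid with $n_i$ intervals in the variable $v_i$ has $n_J$ \emph{columns}, indexed by the interval $k$ of $v_J$, with $M$ cells each. Independently for each column, choose a uniform sign $\epsilon_k$ and a uniform cell $(l_1(k),\dots,l_{J-1}(k))$. Set
\[
 F=\eta\sum_{k=0}^{n_J-1}\epsilon_k\,\varphi_{n_J,k}(v_J)\prod_{i<J}\varphi_{n_i,l_i(k)}(v_i),
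 \qquad\text{so that}\qquad I(F)=\eta\,2^{-m}\sum_k\epsilon_k .
\]

We estimate the norm of $F$. For $0<r<\alpha$ we have
\[
 \|\Delta^\alpha_\delta\varphi_{n,l}\|_2\le Cn^{-1/2}\min\{1,(n\delta)^\alpha\}\le Cn^{-1/2}(n\delta)^r.
\]
In the same way, a signed sum of the $n$ functions $\varphi_{n,l}$ has differences of norm at most $C(n\delta)^r$. Differences in variables other than the $v_i$ vanish, and the terms of $F$ have disjoint supports in $v_J$. For every $i\le J$ we obtain
\[
 \|F_i\|_{r_i,\setu_i}\le\frac{C\eta\,n_i^{r_i}}{n_1\cdots n_{i-1}\,(n_i\cdots n_{J-1})^{1/2}}
 =C\,\eta\,2^{-m}n_J^{1/2}\,N_i^{1/2}n_i^{r_i}.
\]
By \eqref{eq:balance}, we can choose $\eta$ such that $\|F\|_{\bsr}\le1$ and $\eta\,2^{-m}n_J^{1/2}=c\,2^{-\beta m}$.

It remains to bound the mean square error averaged over $F$. By Fubini's theorem we may assume that the algorithm is deterministic. We give it additional information: it is told whether a node lies in the chosen cell of its column, and if so, it is told the sign. We then call the column \emph{found}. Given the history, the chosen cell of a column that has not been found is uniform among the cells not yet tried. So each of the first $\lceil M/2\rceil$ trials in such a column succeeds with conditional probability at most $2/M$. At most $2N/M$ columns receive more trials than that. The expected number of found columns is thus at most $4N/M\le n_J/2$.

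The signs of the other columns are still independent and uniform, given the history. The average mean square error is therefore at least $(\eta2^{-m})^2n_J/2\ge cN^{-2\beta}$.
\end{proof}

\section{Applications to kinks and jumps}\label{sec:app}

We use the following one-dimensional estimate. If $f$ is a $\nu$-fold primitive of a function $f^{(\nu)}$ of bounded variation, then
\begin{equation}\label{eq:BV}
 \|\Delta^{\nu+1}_\delta f\|_2\le\delta^{\nu+1/2}\,\TV(f^{(\nu)}).
\end{equation}
For $\nu=0$, this follows from $\|\Delta_\delta f\|_\infty\le\TV(f)$ and $\|\Delta_\delta f\|_1\le\delta\TV(f)$. In general, $\Delta_\delta^{\nu+1}f$ is $\delta^\nu$ times an average of translates of $\Delta_\delta f^{(\nu)}$.

Except in Section~\ref{sec:mono}, the blocks are $\setu_1=\{1\}$ and $\setu_2=\{2,\dots,s\}$. For $\bsr=(\nu+1/2,r)$, the formulas \eqref{eq:beta} and \eqref{eq:choice} become
\begin{equation}\label{eq:two}
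 \beta=\frac{(\nu+1)(2r+1)}{2(r+\nu+1)},\qquad w_2=\dots=w_s=\Big\lceil\frac{rm}{r+\nu+1}\Big\rceil .
\end{equation}
Neither expression involves $s$.

\subsection{Singularities along graphs}

Let $\mathcal G_r$ be the class of indicator functions of the sets $\{x_1<\psi(\bsy)\}$, where $\psi:[0,1]^{s-1}\to[0,1]$ is a Borel function with $\|\psi\|_{r,\setu_2}\le1$.

\begin{theorem}\label{thm:graph}
Let $r>0$ and $\beta=(2r+1)/(2r+2)$. On $\mathcal G_r$, the net of type $(1/2,r)$ has error at most $CN^{-\beta}(\log N)^q$. Every nonadaptive randomized algorithm using $N$ values has error at least $cN^{-\beta}$ for some $F\in\mathcal G_r$.
\end{theorem}

\begin{proof}
For $F\in\mathcal G_r$ we have $F_2=\psi$, so \eqref{eq:BV} gives $\|F\|_{(1/2,r)}\le1$. Theorem~\ref{thm:opt}(a) yields the upper bound.

For the lower bound we adapt the argument of \cite{KT93,RS17}. Let $n=\lceil(2N)^{1/(r+1)}\rceil$ and $M=\lceil C_0n^r\rceil$ with $C_0\ge1$, so that $nM\ge2N$. Choose $l\in\{0,\dots,M-1\}$ and $\epsilon_0,\dots,\epsilon_{n-1}\in\{0,1\}$ independently and uniformly. With $\varphi_{n,k}$ as above, put
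\[
 \psi(\bsy)=\frac lM+\frac1{M\|\varphi\|_\infty}\sum_k\epsilon_k\,\varphi_{n,k}(x_2).
\]
If $C_0$ is large enough, depending only on $r$, the corresponding $F$ lies in $\mathcal G_r$. Its value at a node depends on $\epsilon_k$ only if $(x_1,x_2)$ lies in the box $[l/M,(l+1)/M)\times[k/n,(k+1)/n)$. Since the nodes are independent of $l$, at most $N/M\le n/2$ of these $n$ boxes contain a node, on average. Even if $l$ is revealed, the average mean square error is at least
\[
 \frac n2\cdot\frac1{4(nM\|\varphi\|_\infty)^2}\ge cN^{-2\beta}. \qedhere
\]
\end{proof}

\begin{remark}
On $\mathcal G_r$, an adaptive algorithm can locate $\psi(\bsy)$ by bisection, and it is then faster. This is the advantage of preintegration. Theorem~\ref{thm:opt}(b) shows that the advantage disappears on the larger class $\|F\|_{(1/2,r)}\le1$.
\end{remark}

\begin{corollary}\label{cor:smooth}
For $\nu\in\NN_0$ and $\varepsilon>0$, let $r$ be so large that $\beta>\nu+1-\varepsilon$ in \eqref{eq:two}. Then the net of type $(\nu+1/2,r)$ satisfies
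\[
 \err(Q_N,g\phi_+^\nu)=\cO(N^{-\nu-1+\varepsilon})
\]
for all $g,\phi\in C^\infty([0,1]^s)$ such that
\begin{equation}\label{eq:trans}
 |\phi|+x_1(1-x_1)\,|\partial_1\phi|>0\qquad\text{on }\supp g .
\end{equation}
The implied constant depends on $g$ and $\phi$, but the net does not.
\end{corollary}

\begin{proof}
By \eqref{eq:trans}, every zero of $\phi$ in $\supp g$ has $0<x_1<1$ and $\partial_1\phi\neq0$. Near such a point, $\phi$ equals $x_1-\psi(\bsy)$ times a smooth nonvanishing factor, where $\psi$ is smooth with values in $(0,1)$. By a partition of unity, $F=g\phi_+^\nu$ is the sum of a smooth function and finitely many terms $\tilde g(\bsx)\,(\pm(x_1-\psi(\bsy)))_+^\nu$, where $\tilde g$ is smooth and supported in such a neighborhood. The $\nu$-th derivative of each term with respect to $x_1$ has bounded variation, uniformly in $\bsy$. The integral of each term over $x_1$ is smooth in $\bsy$. By \eqref{eq:BV}, $\|F\|_{(\nu+1/2,r)}<\infty$, and Theorem~\ref{thm:opt}(a) applies.
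\end{proof}

\begin{remark}
If unequal weights are allowed, the same rate extends to general surfaces. Suppose only that each zero of $\phi$ in the cube has \emph{some} index $j$ with $0<x_j<1$ and $\partial_j\phi\ne0$. The relatively open sets $\{|\phi|+x_j(1-x_j)|\partial_j\phi|>0\}$ then cover the cube. Let $\chi_1,\dots,\chi_s$ be a smooth partition of unity subordinate to them. Apply Corollary~\ref{cor:smooth} to each $\chi_jg\phi_+^\nu$, with the coordinates $1$ and $j$ exchanged. This gives a rule with $sN$ nodes, nonnegative weights, and error $\cO(N^{-\nu-1+\varepsilon})$. By compactness, the same rule has this rate for every smooth function that is sufficiently close to $\phi$ in $C^1$.
\end{remark}

\subsection{Monotone surfaces}\label{sec:mono}

If the surface leaves the cube through a face $x_1\in\{0,1\}$, then $F_2$ is in general not smooth. If $\phi$ is monotone in all variables, however, every further integration gains one derivative, as in \cite{GKS10}. This calls for graded reduction indices. We take $J=s$ and $\setu_j=\{j\}$.

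\begin{corollary}\label{cor:mono}
Let $g,\phi\in C^\infty([0,1]^s)$, and suppose that none of $\partial_1\phi,\dots,\partial_s\phi$ has a zero. The net of type $r_j=\nu+j-1/2$, $1\le j\le s$, satisfies
\[
 \err\big(Q_N,g\,(\phi-K)_+^\nu\big)\le CN^{-\beta}(\log N)^q,\qquad
 1-\frac1{2\beta}=\prod_{j=1}^s\Big(1-\frac1{2(\nu+j)}\Big),
\]
uniformly for $K$ in a bounded set.
\end{corollary}

\begin{proof}
For $k\in\NN_0$, integration by parts gives
\[
 \int_0^1g\,(\phi-K)_+^k\rd x_j=\Big[\tilde g\,(\phi-K)_+^{k+1}\Big]_{x_j=0}^{x_j=1}-\int_0^1(\partial_j\tilde g)\,(\phi-K)_+^{k+1}\rd x_j,
\]
where $\tilde g=g/((k+1)\partial_j\phi)$. By induction, $F_j$ is a finite sum of terms
\[
 \int g_*\,(\phi-K)_+^{\nu+j-1}\rd\mu_1(x_1)\cdots\rd\mu_{j-1}(x_{j-1}).
\]
Here $g_*$ is smooth and independent of $K$, and each $\mu_i$ is Lebesgue measure or a point mass at $0$ or $1$. As a function of $x_j$, the integrand has at most one singular point, and its derivative of order $\nu+j-1$ has uniformly bounded variation. By \eqref{eq:BV} and Minkowski's inequality, $\|F_j\|_{r_j,\{j\}}\le C$. Now apply Theorem~\ref{thm:opt}(a).
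\end{proof}

For jumps, the product equals $4^{-s}\binom{2s}s$. Hence $\beta-1/2\sim1/(2\sqrt{\pi s})$ as $s\to\infty$, to be compared with $1/(2s)$ for classical nets. For $s=2$ the two exponents are $4/5$ and $3/4$.

\subsection{Gaussian integrals}

Let the entries $a_{1,1},\dots,a_{1,\tau}$ of the first row of $A$ be positive, and let
\[
 Z(\bsz)=\sum_{i=1}^\tau c_i\exp\big((\bsz^\top A)_i\big),\qquad c_i>0,\quad\bsz\in\RR^s .
\]
This covers the arithmetic average in the Black--Scholes model with the standard, Brownian bridge, or principal component construction.

\begin{corollary}\label{cor:asian}
Let $K>0$, $\nu\in\{0,1\}$, and $F(\bsx)=(Z(\Phi^{-1}(\bsx))-K)_+^\nu$. The net of type $(1/2,1/2)$, which has $w_2=\dots=w_s=\lceil m/3\rceil$, satisfies $\err(Q_N,F)=\cO(N^{-2/3+\varepsilon})$ for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
Let $p>2$, and let $f\in L_p$ be nondecreasing in its first variable. For differences in this variable, $\|\Delta_\delta f\|_1$ is the difference of the integrals of $f$ over two slabs of width $\delta$. It is thus at most $2\delta^{1-1/p}\|f\|_p$. Interpolation with $\|\Delta_\delta f\|_p\le2\|f\|_p$ gives
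\begin{equation}\label{eq:monotone}
 \|\Delta_\delta f\|_2\le2\delta^{1/2-1/p}\|f\|_p .
\end{equation}
Our $F$ is nondecreasing in $x_1$ and lies in $L_p$ for all finite $p$. So $\|F\|_{r,\setu_1}<\infty$ for all $r<1/2$.

All derivatives of $\log Z$ of positive order are bounded, and $\partial_1\log Z\ge\min_ia_{1,i}>0$. Hence $Z(z_1,\bsz')=K$ has a unique solution $z_1=\psi(\bsz')$, and all derivatives of $\psi$ of positive order are bounded. We have $F_2=G\circ\Phi^{-1}$, where $G=\Phi(-\psi)$ for $\nu=0$, and
\[
 G(\bsz')=\sum_ic_i\exp\Big(\sum_{j\ge2}z_ja_{j,i}+\tfrac12a_{1,i}^2\Big)\Phi\big(a_{1,i}-\psi(\bsz')\big)-K\Phi\big(-\psi(\bsz')\big)
\]
for $\nu=1$. In both cases, $G$ and its mixed first derivatives are bounded by $C\exp(C\|\bsz'\|_1)$. With the increasing function $\Lambda(x)=\int_0^{\Phi^{-1}(x)}e^{C|z|}\rd z$, it follows that
\[
 |\Delta_{\bsdelta,\setv}F_2|\le C\prod_{j\in\setv}\Delta_{\delta_j}\Lambda(x_j)\prod_{j\in\setu_2\setminus\setv}e^{C|\Phi^{-1}(x_j)|}.
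\]
Both $\Lambda$ and $e^{C|\Phi^{-1}|}$ lie in $L_p$ for all finite $p$. So \eqref{eq:monotone} gives $\|F_2\|_{r,\setu_2}<\infty$ for all $r<1/2$.

The avoided sets are the same for all $r<1$, since $\alpha=1$. Thus \eqref{eq:general} holds for our net with $r_1=r_2=r<1/2$. Insert $n_1\asymp N^{1/3}$ and $n_2\asymp N^{2/3}$, and take $r$ close to $1/2$.
\end{proof}

\subsection{Bounds that are independent of the dimension}

Let $\gamma_2,\gamma_3,\dots>0$ and $\gamma_\setv=\prod_{j\in\setv}\gamma_j$. For $G$ with square integrable mixed first derivatives, the weighted unanchored Sobolev seminorm is given by
\[
 |G|_{\bsgamma}^2=\sum_{\emptyset\ne\setv\subseteq\setu_2}\gamma_\setv^{-1}\|G_\setv\|_2^2,\qquad
 G_\setv=\int\partial^\setv G\rd\bsx_{\setu_2\setminus\setv}.
\]

\begin{theorem}\label{thm:weighted}
Let $\lambda>1/2$ and $\sum_{j\ge2}\gamma_j^\lambda<\infty$. For all $s$ and $m$ there is a random column reduced net such that
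\[
 \err(Q_N,F)\le C\,N^{-(1+\lambda)/(1+2\lambda)}\Big(\sup_{\bsy}\TV\big(F(\cdot,\bsy)\big)+|F_2|_{\bsgamma}\Big)
\]
for all $F\in L_2$ for which the right-hand side is finite. The constant $C$ depends only on $\lambda$ and $\bsgamma$.
\end{theorem}

\begin{proof}
Let $V$ be the supremum, and let $m_2=\lfloor2\lambda m/(1+2\lambda)\rfloor$. Take $\cA_1=\{h:h<\max\{1,n_1/2\}\}$. Then $S_1$ averages over $\max\{1,n_1/2\}$ equal intervals. On each interval, the variance of $F(\cdot,\bsy)$ is at most a quarter of its squared oscillation. Hence $\|F-S_1F\|_2^2\le V^2/(2n_1)$.

For the second block, we use the $D_{\bsl}$ of Lemma~\ref{lem:approx} with $\alpha=1$. Each of them projects onto at most $2^{|\bsl|}$ Walsh functions. Let $G=F_2$ and $\setv=\supp\bsl$. Poincar\'e's inequality gives $\|D_{\bsl}G\|_2^2\le4^{-|\bsl|}\|G_\setv\|_2^2$. Fix $r\in(1/(2\lambda),1)$, and put
\[
 \kappa=\sum_{\ell\ge1}4^{(r-1)\ell},\qquad\omega_{\bsl}=\gamma_\setv\kappa^{|\setv|}4^{-r|\bsl|}.
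\]
Then $\sum_{\bsl\ne\bszero}\|D_{\bsl}G\|_2^2/\omega_{\bsl}\le|G|_{\bsgamma}^2$, and
\[
 \sum_{\bsl\ne\bszero}2^{|\bsl|}\omega_{\bsl}^\lambda\le B:=\prod_{j\ge2}\Big(1+(\kappa\gamma_j)^\lambda\sum_{\ell\ge1}2^{(1-2r\lambda)\ell}\Big)<\infty .
\]
Let $\cA_2$ consist of $\bszero$ and the frequencies of all $D_{\bsl}$ with $\omega_{\bsl}>(2B/n_2)^{1/\lambda}$. It has at most $n_2/2$ nonzero elements, and $\|G-S_2G\|_2^2\le(2B/n_2)^{1/\lambda}|G|_{\bsgamma}^2$. By Corollary~\ref{cor:avoid},
\[
 \err(Q_N,F)^2\le\frac{n_2V^2}{N^2}+\frac2{n_2}\Big(\frac{2B}{n_2}\Big)^{1/\lambda}|G|_{\bsgamma}^2 .
\]
The choice of $m_2$ balances the two terms.
\end{proof}

For the indicator function of $\{x_1<\psi(\bsy)\}$ with $0\le\psi\le1$, the bracket in Theorem~\ref{thm:weighted} is at most $1+|\psi|_{\bsgamma}$. Summable weights give the exponent $2/3$, and the exponent tends to $3/4$ as $\lambda\downarrow1/2$.

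\section{The $t$-values of nets for kinks and jumps}\label{sec:t}

The nets above have $t\ge w_s$, because $C_s$ has rank at most $m-w_s$; compare \cite[Theorem~1]{AK24}. So their $t$-values are proportional to $m$. We now show that this holds for every net that beats the classical exponent.

Fix $\nu\in\NN_0$, a Borel function $g:[0,1]^s\to[0,1]$ with positive integral, and a cube $\cB=\bsa_0+[-\delta,\delta]^{s-1}\subseteq[-1,1]^{s-1}$ with $\delta>0$. We consider the family
\begin{equation}\label{eq:family}
 F_{\bsa,u}(\bsx)=g(\bsx)\,(u-x_1-\bsa\cdot\bsy)_+^\nu,\qquad\bsa\in\cB,\quad|u|\le U:=s+\nu+1 .
\end{equation}
For any set $\cP$ of $N$ points in $[0,1)^s$, put
\[
 D(\bsa,u)=Q_N(F_{\bsa,u})-I(F_{\bsa,u}),\qquad e(\cP)^2=\int_\cB\int_{-U}^UD(\bsa,u)^2\rd u\rd\bsa .
\]
For $1/\varrho\in\NN$, divide $[0,1)^s$ into half-open cubes $E$ of side $\varrho$, and let
\[
 \Gamma_\varrho(\cP)=\frac1N\sum_E|\cP\cap E|^2 .
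\]
This is the average number of points that share a cube with a given point. Clearly $\Gamma_\varrho\ge1$, and $\Gamma_\varrho\ge N\varrho^s$ by the Cauchy--Schwarz inequality.

\begin{theorem}\label{thm:cluster}
There is a $c>0$, depending only on $s,\nu,g$, and $\cB$, such that for every $\cP$ and every $\varrho$,
\[
 e(\cP)^2\ge\frac cN\Big(\frac\varrho{\Gamma_\varrho(\cP)}\Big)^{2\nu+1}.
\]
\end{theorem}

\begin{proof}
In this proof a hat denotes the Fourier transform with kernel $e^{-2\pi\mathrm i\bszeta\cdot\bsx}$. We write $e=e(\cP)$ and $\Gamma=\Gamma_\varrho(\cP)$. Let $\mu$ be the measure with mass $g(\bsx_k)/N$ at $\bsx_k$, and let $\sigma=\mu-g\rd\bsx$, where $g$ is extended by zero. The image $\sigma_{\bsa}$ of $\sigma$ under $\bsx\mapsto x_1+\bsa\cdot\bsy$ is supported in $[-s,s]$. We have $D(\bsa,\cdot)=\sigma_{\bsa}*(\cdot)_+^\nu$ and $\widehat\sigma_{\bsa}(\xi)=\widehat\sigma(\xi,\xi\bsa)$.

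\smallskip
\emph{Step 1: the total mass.} For $u\in(s,s+1)$, the $\nu$-th difference of $D(\bsa,\cdot)$ with step $1$ equals $\nu!\,\sigma(\RR^s)$. Hence $|\sigma(\RR^s)|\le Ce$. The theorem is trivial if $e$ exceeds a fixed positive constant, so we may assume $\mu(\RR^s)\ge I(g)/2$. Then
\begin{equation}\label{eq:diag}
 \frac1{N^2}\sum_kg(\bsx_k)^2\ge\frac{c_1}N,\qquad c_1=I(g)^2/4 .
\end{equation}

\emph{Step 2: the spectrum in a cone.} Let $0<\eta\le1$. The function $\Delta_{\eta/2}^{\nu+1}(\cdot)_+^\nu$ is supported in $[-(\nu+1)/2,0]$. Its Fourier transform has modulus
\[
 \nu!\,\Big|\frac{\sin(\pi\eta\xi/2)}{\pi\xi}\Big|^{\nu+1}\ge\Big(\frac\eta\pi\Big)^{\nu+1}\qquad\text{for }|\xi|\le1/\eta .
\]
Its convolution with $\sigma_{\bsa}$ is $\Delta_{\eta/2}^{\nu+1}D(\bsa,\cdot)$. On its support, this function only involves values of $D(\bsa,\cdot)$ in $[-U,U]$. Plancherel's theorem gives
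\begin{equation}\label{eq:cone}
 \int_\cB\int_{|\xi|\le1/\eta}|\widehat\sigma(\xi,\xi\bsa)|^2\rd\xi\rd\bsa\le C\eta^{-2\nu-2}e^2 .
\end{equation}

\emph{Step 3: a nonnegative kernel.} Let $T(x)=(\sin(\pi x)/(\pi x))^2$, so that $\widehat T(\xi)=(1-|\xi|)_+$. Put
\[
 W_{\bsa}(\bsx)=T\Big(\frac{x_1+\bsa\cdot\bsy}\eta\Big)\prod_{j=2}^sT\Big(\frac{x_j}\varrho\Big).
\]
Since $W_{\bsa}\ge0$ and $W_{\bsa}(\bszero)=1$, the bound \eqref{eq:diag} and Fourier inversion yield
\begin{equation}\label{eq:kernel}
 \frac{c_1}N\le\iint W_{\bsa}(\bsx-\bsx')\rd\mu\rd\mu
 \le\eta\varrho^{s-1}\int_{|\xi|\le1/\eta}\int_{\|\bsomega\|_\infty\le1/\varrho}|\widehat\mu(\xi,\xi\bsa+\bsomega)|^2\rd\bsomega\rd\xi .
\end{equation}
We average this over $\bsa\in\bsa_0+[-\delta/2,\delta/2]^{s-1}$ and split the integral at $|\xi|=2/(\delta\varrho)$. For fixed $\bsa$, the map $(\xi,\bsomega)\mapsto\bszeta=(\xi,\xi\bsa+\bsomega)$ has Jacobian $1$.

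If $|\xi|\le2/(\delta\varrho)$, then $\|\bszeta\|_\infty\le3/(\delta\varrho)$. On this set, the Fourier transform of the indicator function $\chi$ of a cube of side $\delta\varrho/6$ has modulus at least $c\varrho^s$. Therefore
\[
 \int_{\|\bszeta\|_\infty\le3/(\delta\varrho)}|\widehat\mu|^2\rd\bszeta\le C\varrho^{-2s}\|\mu*\chi\|_2^2
 \le\frac C{\varrho^sN^2}\,\#\{(k,k'):\|\bsx_k-\bsx_{k'}\|_\infty<\varrho\}.
\]
The pairs counted here lie in equal or adjacent cubes $E$, so their number is at most $3^sN\Gamma$. This range thus contributes at most $C\eta\Gamma/(\varrho N)$ to \eqref{eq:kernel}.

If $|\xi|>2/(\delta\varrho)$, we use $|\widehat\mu|^2\le2|\widehat g|^2+2|\widehat\sigma|^2$. By Plancherel's theorem, the first term contributes at most $2\eta\varrho^{s-1}\le2\eta\Gamma/(\varrho N)$. For the second term, note that $\xi\bsa+\bsomega=\xi\bsa'$ with $\bsa'=\bsa+\bsomega/\xi\in\cB$. For fixed $\xi$ and $\bsomega$, we substitute $\bsa'$ for $\bsa$ and enlarge the domain to $\cB$. The integration over $\bsomega$ then gives the factor $(2/\varrho)^{s-1}$. By \eqref{eq:cone}, the second term contributes at most $C\eta^{-2\nu-1}e^2$.

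\smallskip
\emph{Step 4: the choice of $\eta$.} We have shown that
\[
 \frac{c_1}N\le C_1\frac{\eta\,\Gamma}{\varrho N}+C_2\,\eta^{-2\nu-1}e^2\qquad\text{for }0<\eta\le1 .
\]
The choice $\eta=\min\{1,c_1/(2C_1)\}\,\varrho/\Gamma$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:t}
Every $(t,m,s)$-net in base $b$, with $N=b^m$ points, satisfies
\begin{equation}\label{eq:tbound}
 e(\cP)\ge c\,N^{-\frac12-\frac{2\nu+1}{2s}}\;b^{-(\nu+\frac12)\frac{s-1}s\,t},
\end{equation}
where $c$ may also depend on $b$. In particular, suppose that deterministic or randomized $(t,m,s)$-nets, with $t=t(m)$, have error $\cO(N^{-\beta})$ uniformly on the family \eqref{eq:family}. Then
\begin{equation}\label{eq:tneed}
 t\ge\frac m{s-1}\Big(s\,\frac{2\beta-1}{2\nu+1}-1\Big)-\cO(1).
\end{equation}
\end{corollary}

\begin{proof}
Take $\varrho=b^{-\lfloor(m-t)/s\rfloor}$. Every cube $E$ contains exactly $N\varrho^s$ points, so
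\[
 \varrho/\Gamma_\varrho=\varrho^{1-s}/N\ge b^{1-s}\,b^{-(m+(s-1)t)/s}.
\]
Theorem~\ref{thm:cluster} gives \eqref{eq:tbound}. This bound holds for each realization of a randomized net. By Fubini's theorem it also bounds the largest root mean square error on the family, up to a constant. Taking logarithms gives \eqref{eq:tneed}.
\end{proof}

\begin{remark}\label{rem:compare}
Let $g=g(x_1)\in C_c^\infty(0,1)$. Then the functions \eqref{eq:family} satisfy \eqref{eq:trans}. Their integrals over $x_1$ have the form $\Psi(u-\bsa\cdot\bsy)$ with a fixed smooth $\Psi$, so their norms $\|\cdot\|_{(\nu+1/2,r)}$ are uniformly bounded for every $r$. On this one family, column reduced nets have the exponent $\nu+1-\varepsilon$, whereas nets with bounded $t$ have exponent at most $1/2+(2\nu+1)/(2s)$. By \eqref{eq:tneed}, the exponent $\nu+1-\varepsilon$ requires $t\ge(1-4\varepsilon)m-\cO(1)$.

More precisely, for $\beta$ as in \eqref{eq:two}, we have $(2\beta-1)/(2\nu+1)=r/(r+\nu+1)$. So every net with this exponent has
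\[
 t\ge w_s-\frac{m-w_s}{s-1}-\cO(1),
\]
where $w_s$ is the reduction index in \eqref{eq:two}.
\end{remark}

\begin{remark}
For $\nu=0$, $g=1$, and a cube $\cB$ that avoids the coordinate hyperplanes, \eqref{eq:family} consists of indicator functions of half-spaces. The bound of Corollary~\ref{cor:mono} holds uniformly on this family. Its exponent exceeds the limit $1/2+1/(2s)$ for nets with bounded $t$ in every dimension $s\ge2$, since
\[
 \prod_{j=1}^s\Big(1-\frac1{2j}\Big)>\prod_{j=1}^s\Big(1-\frac1{j+1}\Big)=\frac1{s+1}.
\]
\end{remark}

\section{Conclusion}

Column reduced digital nets convert the smoothing effect of integration into a higher order of convergence. On the classes of Section~\ref{sec:opt}, they are optimal among all randomized algorithms up to logarithmic factors. For kinks and jumps across surfaces satisfying \eqref{eq:trans}, they give an equal-weight rule whose exponent does not depend on the dimension, and they retain the fast matrix product. By Corollary~\ref{cor:t}, no net with a bounded $t$-value can do the same.

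These results are asymptotic, and they have a price. The nets must be matched to a known transversal direction, and they are inferior to classical nets for smooth integrands. We have not determined the optimal logarithmic factors. We also do not know whether the exponents of Corollaries~\ref{cor:mono} and~\ref{cor:asian} are the best that digital nets can achieve for those particular integrands.

\end{document}
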